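# Tight Bounds for Finding Divisive Alternatives from Low-Degree Plurality Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a platform can find the most contested of $m$ alternatives when it only knows, for sets of at most $\ell$ alternatives, how often each member is ranked first. Ouaguenouni et al. showed that computing the $k$-th central moment of an alternative's rank requires $\ell=k+1$. We determine what is lost below this threshold, measured by the worst-case ratio between the largest moment and the expected moment of the selected alternative. With exact pairwise data, the optimal ratio for rank variance is $(4+o(1))\ln m$, and randomization is necessary. For every fixed even $k$ and $2\le\ell\le k$, the optimal ratio with exact data is
$$\Theta\big((\ln m)^{1-(2\lfloor \ell/2\rfloor-2)/k}\big).$$
Thus, although the hierarchy of subset sizes is strict, below the threshold only every second step improves the order of the best randomized guarantee. For Borda divisiveness, a uniformly random alternative achieves ratio $6$, and pairwise data cannot improve this asymptotically. The lower bounds for moments also hold for adaptive protocols that ask $\ell-1$ comparisons per voter, however many voters take part.

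## 1 Introduction

Deliberation platforms look for proposals on which their participants disagree. A natural score for this purpose is the variance of a proposal's rank across voters. Higher even moments put more weight on minorities with extreme views, and the divisiveness of Navarrete et al. [13] compares how opposing camps rank the proposal.

Ouaguenouni, Garrido-Lucero, Grandi, Hidalgo and Tydrichova [14] identified the information these scores require. Their *plurality matrix* lists the top-choice probabilities of all subsets, and the *degree* of an entry is the size of its subset. Rank variance and divisiveness need degree $3$, and the $k$-th central moment needs degree $k+1$. These results concern exact computation. A platform that only wants to highlight a highly contested proposal might manage with less, as the next example suggests.

**Pairwise comparisons cannot hide disagreement everywhere.** Suppose that every pair of alternatives splits the population evenly, as in the examples that separate degrees $2$ and $3$ in [14]. We then know little about the rank variance of any given alternative. However, all expected ranks equal $(m+1)/2$, and each voter uses each rank once, so the *average* rank variance is exactly $(m^2-1)/12$. No variance exceeds $(m-1)^2/4$. A uniformly random alternative is therefore within a factor $3$ of the best, in expectation. This leaves open whether pairwise comparisons always lose only a constant factor, and what each further degree is worth.

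**Contributions.** We answer both questions in terms of *distortion*, the worst-case ratio between the largest score and the expected score of the selected alternative. Throughout, $k$ is even and fixed, $m$ grows, and rules see exact matrix entries.

- With pairwise data, the optimal distortion for the $k$-th moment is $(2k+o(1))\ln m$. Every deterministic rule has infinite distortion (Theorem 3.1).
- With data of degree at most $\ell$, where $2\le\ell\le k$, it is $\Theta((\ln m)^{1-q/k})$ for $q=2\lfloor\ell/2\rfloor-2$. For $\ell\ge3$, a deterministic rule attains this order (Theorem 3.2).
- For divisiveness, the optimal distortion tends to $6$, both with pairwise data and with no data (Theorem 3.3).
- For moments, the same bounds describe adaptive protocols with $\ell-1$ comparisons per voter, when the number of voters is unrestricted and an arbitrarily small additive error is allowed (Theorem 4.2).

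**Related work.** Three lines of work are relevant. The first concerns measures of disagreement. Colley et al. [3] analyze divisiveness, Endriss [8] studies functions that select the most divisive proposals, and Delemazure et al. [5] select conflicting pairs. The closest work is [14], whose framework we use. We know of no earlier approximation bounds for these measures below their level.

The second concerns restricted queries. Halpern, Hossain and Tucker-Foltz [10] characterize the scoring rules computable from rankings of small subsets. Like them, we hide the best alternative in a family of indistinguishable profiles. Distortion originates with Procaccia and Rosenschein [15], and Charikar et al. [1] bound its metric version for rules that see rankings of small subsets. Chierichetti et al. [2] approximate choice probabilities additively from small slates. Ge et al. [9] recover moments of voter types in a linear utility model from few comparisons. Our objective is the dispersion of a rank, and our profiles have no assumed structure.

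The third supplies techniques. Comparing displacements with inversions goes back to Durbin and Stuart [7] and Diaconis and Graham [6]. Coppersmith et al. [4] analyze inversions against the Borda order. Moment matching is a standard source of lower bounds [12]. Our main construction matches moments at logarithmically many scales of the ranking, and cancels the unmatched term of each scale against that of the next.

## 2 The Model

We first recall the framework of [14], and then define the selection problem.

Let $\mathcal A$ be a set of $m\ge3$ alternatives. A **profile** $\pi$ is a distribution over strict rankings of $\mathcal A$, and voters are independent samples from it. The uniform profile is denoted by $\pi_{\rm IC}$. We write $r_a$ for the rank of $a$, with $1$ the best, and set $\mu_a=\mathbb E[r_a]$.

**Definition 2.1.** For $a\in S\subseteq\mathcal A$, let $p_S(a)$ be the probability that $a$ comes first within $S$. The **data of degree at most $\ell$** are the numbers $p_S(a)$ with $|S|\le\ell$.

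**Definition 2.2.** The **$k$-th central moment** and the **divisiveness** of $a$ are
$$M_k(a)=\mathbb E[(r_a-\mu_a)^k],\qquad \operatorname{Div}(a)=\frac1{m-1}\sum_{b\ne a}|\delta(a,b)|,$$
where $\delta(a,b)=\mathbb E[r_a\mid b\succ a]-\mathbb E[r_a\mid a\succ b]$.

Thus $M_2$ is the rank variance. Since a Borda score is $m$ minus an expected rank, $\operatorname{Div}$ is the Borda divisiveness of [13, 14].

### 2.1 Rules and Distortion

**Definition 2.3.** A **rule of degree $\ell$** maps the data of degree at most $\ell$ to a lottery over $\mathcal A$. Its **distortion** for a measure $\Phi$ is
$$\sup_\pi\ \frac{\max_a\Phi_\pi(a)}{\mathbb E[\Phi_\pi(\text{selected alternative})]},$$
where $\pi$ ranges over profiles of full support. We write $\operatorname{dist}_\ell(\Phi)$ for the infimum over all rules of degree $\ell$.

Full support ensures the positivity assumption of [14] and makes divisiveness well defined. By [14, Proposition 3.3 and Theorem 3.6], $\operatorname{dist}_3(\operatorname{Div})=\operatorname{dist}_{k+1}(M_k)=1$.

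Our lower bounds use profiles that agree on more than their low-degree entries.

**Definition 2.4.** A **pattern** is a conjunction of statements $b\succ c$. View these statements as the edges of a graph. The **span** of the pattern is the number of vertices minus the number of connected components. Two profiles are **$d$-twins** if they give the same probability to every pattern of span at most $d$.

A pattern with at most $d$ statements, or on at most $d+1$ alternatives, has span at most $d$. Hence $d$-twins induce the same distribution of rankings on every set of $d+1$ alternatives, and have the same data of degree at most $d+1$.

**Example 2.5.** Let a fraction $1-2\eta$ of voters report $abc$. In one profile, the rest split equally between $bac$ and $cab$. In another, they split equally between $bca$ and $acb$. Each pair is reversed with probability $\eta$ in both, so the profiles are $1$-twins. Up to $O(\eta^2)$, the rank variances of $(a,b,c)$ are $(2\eta,2\eta,4\eta)$ in the first profile and $(4\eta,2\eta,2\eta)$ in the second. Pairwise data do not reveal whether $a$ is overtaken by one rival at a time or by both together.

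## 3 The Distortion Hierarchy

We begin with pairwise comparisons, then treat all degrees below the level of a moment, and finally turn to divisiveness. The proofs are in Appendix B.

### 3.1 Distortion of Pairwise Comparisons

**Theorem 3.1.** *For every fixed even $k\ge2$, as $m\to\infty$,*
$$\operatorname{dist}_2(M_k)=(2k+o(1))\ln m.$$
*For every $m\ge3$, every deterministic rule of degree $2$ has infinite distortion for $M_k$.*

The rule sorts the alternatives by Borda score and finds the alternative $a$ with the largest distance-weighted expected number of inversions. These inversions may come from movements of $a$ or from movements of its rivals. The rule therefore spreads most of its probability over the rivals, in inverse proportion to their distance from $a$ in the Borda order. Normalizing these weights costs a logarithm. The lower bound repeats Example 2.5 at every distance and matches the leading constant.

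### 3.2 Distortion at Higher Degrees

Our main result covers every degree at which $M_k$ cannot be computed exactly.

**Theorem 3.2.** *Fix an even $k\ge2$ and $2\le\ell\le k$, and let $q=2\lfloor\ell/2\rfloor-2$. Then*
$$\operatorname{dist}_\ell(M_k)=\Theta\big((\ln m)^{1-q/k}\big),$$
*with constants depending only on $k$. For $\ell\ge3$, the upper bound is attained by a deterministic rule. The lower bound holds even for randomized rules that know the distribution of rankings on every set of $\ell$ alternatives.*

*Table 1: Optimal distortion, with $L=\ln m$. The entries equal to $1$ follow from [14].*

| | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ | $\ell=6$ | $\ell=7$ |
|---|---|---|---|---|---|---|
| $M_2$ | $\sim4L$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $M_4$ | $\sim8L$ | $\Theta(L)$ | $\Theta(L^{1/2})$ | $1$ | $1$ | $1$ |
| $M_6$ | $\sim12L$ | $\Theta(L)$ | $\Theta(L^{2/3})$ | $\Theta(L^{2/3})$ | $\Theta(L^{1/3})$ | $1$ |

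The upper bound keeps $q$ of the $k$ factors of $(r_a-\mu_a)^k$ and bounds the remaining ones by a weighted count of inversions. This uses degree $q+2$, and $q$ must be even for the inequality to keep its direction.

The lower bound shows that no rule avoids this dependence on parity. It surrounds one alternative with shells of geometrically growing size, and lets rare voters shuffle two neighboring shells. In one profile, the two shuffles have nearly opposite effects on the rank of the central alternative. In its twin, they often displace that alternative by a constant fraction of the shell size.

### 3.3 Distortion for Divisiveness

Divisiveness and rank variance both have level $3$, but they behave differently under approximation.

**Theorem 3.3.** *In every profile of full support, the average divisiveness is at least $(m+4)/6$. Consequently, the uniform lottery has distortion less than $6$. Moreover, $\operatorname{dist}_2(\operatorname{Div})\ge6-O(m^{-1/2})$.*

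In the worst case, the whole weighted tournament is thus asymptotically no more useful for this measure than having no data.

## 4 Elicitation Protocols for Divisive Alternatives

A platform need not estimate plurality entries at all, since it can ask each voter any sequence of comparisons. We show that this freedom does not improve the bounds for moments.

**Definition 4.1.** A **protocol of load $\lambda$** asks at most $\lambda$ pairwise comparisons of each of finitely many voters, and outputs an alternative. Its questions may be random and may depend on all earlier answers. Load $\lambda$ **achieves factor $R$** if, for every $\gamma>0$, some such protocol satisfies
$$\mathbb E[M_k(\text{output})]\ge \frac1R\max_aM_k(a)-\gamma\quad\text{on every profile.}$$

The additive term accounts for disagreements too rare to appear in a finite sample.

**Theorem 4.2.** *Fix an even $k\ge2$. The infimum of the factors achieved by load $\lambda$ is*
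$$\Theta\big((\ln m)^{1-(2\lceil\lambda/2\rceil-2)/k}\big)\quad\text{for }1\le\lambda<k.$$
*It is $(2k+o(1))\ln m$ for $\lambda=1$, and $1$ for $\lambda\ge k$.*

The upper bounds use only the *chains* of [14], which find a voter's favorite in $S$ with $|S|-1$ comparisons. At each load, chains therefore give the best possible order of approximation.

## 5 Conclusions

Pairwise comparisons do not determine rank variance, but they suffice to select an alternative whose expected variance is within a logarithmic factor of the largest. This factor is optimal, including its leading constant. For a higher even moment, degree $3$ removes the need for randomization. Each even degree from $4$ to $k$ lowers the exponent of the logarithm by $2/k$, and a constant factor becomes possible only at degree $k+1$.

**Limitations.** Our bounds are worst-case and multiplicative, and the hard profiles for randomized rules are close to unanimous. We treat even central moments, and make no claim about normalized statistics such as skewness or kurtosis. We determine leading constants only at degree $2$, and we do not optimize the number of voters in Theorem 4.2.

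## Appendix A. Auxiliary results

Throughout, $k\ge2$ is even. We write $M=M_k$, $M^*=\max_aM(a)$, $D_a=r_a-\mu_a$ and $H=\sum_{g=1}^m1/g$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $k$. The *value* of a lottery is the expected $M$ of the alternative it draws.

### A.1 Inversions against the Borda order

For the upper bounds, label the alternatives $1,\dots,m$ so that $\mu_1\le\dots\le\mu_m$, breaking ties in a fixed way. Let $I_{ab}=I_{ba}$ indicate that the voter orders $a$ and $b$ against their labels. Define
$$L_s(a)=\sum_{b\ne a}|a-b|^{s-1}I_{ab},\qquad \tau=\max_{a\ne b}|a-b|\,(\mathbb E I_{ab})^{1/k}.$$
The means, the labels and $\tau$ are determined by pairwise data.

For fixed $a$, both $D_a$ and $I_{ab}$ are affine in the indicators $X_b=\mathbf 1\{a\succ b\}$. Moreover, $\mathbb E\prod_{b\in S}X_b=p_{S\cup\{a\}}(a)$. As in [14], the expectation of a polynomial of degree at most $\ell-1$ in these indicators is therefore computable from data of degree at most $\ell$.

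**Lemma A.1.** *For every $a$ and every integer $1\le s\le k$:*

1. *$|r_a-a|^s\le sL_s(a)$ in every ranking;*
2. *$L_s(a)\le3L_k(a)^{s/k}$ in every ranking;*
3. *$\mathbb EL_k(a)\le2H\tau^k$;*
4. *$|\mu_a-a|\le4\tau$.*

*Proof.* (1) We have $r_a-a=\sum_{b>a}I_{ab}-\sum_{b<a}I_{ab}$. If $|r_a-a|=t$, then at least $t$ inversions lie on one side of $a$, at distinct distances. Hence $L_s(a)\ge\sum_{g=1}^tg^{s-1}\ge t^s/s$.

(2) For any $T>0$, the terms with $|a-b|\le T$ contribute at most $2T^s$, and the others at most $T^{s-k}L_k(a)$. Take $T=L_k(a)^{1/k}$. The case $L_k(a)=0$ is trivial.

(3) Use $\mathbb EI_{ab}\le(\tau/|a-b|)^k$ and sum over $b$.

(4) By (1) with $s=1$,
$$|\mu_a-a|\le\mathbb EL_1(a)\le2\int_0^\infty\min\{1,(\tau/g)^k\}\,dg=\frac{2k\tau}{k-1}\le4\tau.\qquad\square$$

**Lemma A.2.** *Some randomized rule of degree $2$ always has value at least $(\tau/8)^k$. So does some deterministic rule of degree $3$.*

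*Proof.* Let $a<b$ attain $\tau$. Put $g=b-a$ and $w=\mathbb EI_{ab}$, so that $\tau^k=wg^k$. Pairwise data determine which of the following cases holds.

*Case 1: $\mu_b-\mu_a\ge g/4$.* If $I_{ab}=1$, then $r_a>r_b$, and so $D_a-D_b\ge g/4$. For $c\in\{a,b\}$, let $z_c=|\mathbb E[D_c\mid I_{ab}=1]|$. Then $z_a+z_b\ge g/4$, and Jensen's inequality gives $M(c)\ge wz_c^k$. By convexity, the uniform lottery on $\{a,b\}$ has value at least $w(g/8)^k$. So does the alternative with the larger $z_c$. It can be found at degree $3$, because $D_cI_{ab}$ is quadratic in the indicators of $c$.

*Case 2: $\mu_b-\mu_a<g/4$.* The means of $a,a+1,\dots,b$ lie within $g/8$ of $x=(\mu_a+\mu_b)/2$. In any ranking, list their ranks as $t_0<\dots<t_g$. We have $|t_i-x|+|t_{g-i}-x|\ge|g-2i|$, and the average of $|g-2i|$ over $0\le i\le g$ is at least $g/2$. These ranks are thus at average distance at least $g/4$ from $x$. It follows that the average of $|D_c|$ over $a\le c\le b$ is at least $g/8$.

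By Jensen's inequality, the uniform lottery on these alternatives has value at least $(g/8)^k\ge(\tau/8)^k$. Likewise, their largest variance is at least $(g/8)^2$. An alternative $c$ attaining it can be found at degree $3$, and satisfies $M(c)\ge M_2(c)^{k/2}\ge(g/8)^k$. $\square$

### A.2 Hiding one profile among its twins

Call a finite family of profiles **$(d,R)$-hard** if any two members are $d$-twins, each has $M^*>0$, and every lottery has value at most $M^*/R$ on some member.

Such a family forces distortion at least $R$ on every rule that returns the same lottery on $d$-twins. To see this, replace each member $\pi$ by $(1-\varepsilon)\pi+\varepsilon\pi_{\rm IC}$. The new profiles are $d$-twins of full support, so they receive a common lottery. Their finitely many moments converge to the original ones as $\varepsilon\to0$.

**Lemma A.3.** *Let $\rho^0,\rho^1$ be $d$-twins on $n\le m$ alternatives, with $M^*(\rho^1)>0$ and $M^*(\rho^1)\ge R\,M^*(\rho^0)$ for some $R\ge1$. Put $t=\lfloor m/n\rfloor$. Then there is a $(d,(1/t+1/R)^{-1})$-hard family on $m$ alternatives.*

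*Proof.* Form $t$ blocks of $n$ alternatives. All voters rank the blocks in the same order, followed by the leftover alternatives in a fixed order. In the profile $\pi^i$, the blocks are ordered internally and independently, block $i$ according to $\rho^1$ and all others according to $\rho^0$.

In a pattern of span at most $d$, each statement not internal to a block has a fixed truth value. The other statements form independent patterns within the blocks, each of span at most $d$. Hence the $\pi^i$ are $d$-twins.

Any lottery gives probability at most $1/t$ to some block $i$. Its value on $\pi^i$ is at most $M^*(\rho^1)/t+M^*(\rho^0)$, whereas $M^*(\pi^i)=M^*(\rho^1)$. $\square$

Our twins will be small perturbations of a *base ranking*, whose ranks we denote by $r^0_c$. Suppose a profile gives mass $\eta\,\omega(\sigma)$ to each ranking $\sigma$, for fixed weights $\omega\ge0$, and gives the remaining mass to the base ranking. Then $\mu_c=r_c^0+O(\eta)$, so as $\eta\to0$,
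$$M(c)=\eta\,e(c)+O(\eta^2),\qquad e(c):=\sum_\sigma\omega(\sigma)\,(r_c(\sigma)-r^0_c)^k.\tag{1}$$
We write $e^i$ for this quantity under $\rho^i$. The parameter $\eta$ is always chosen last.

### A.3 Matching moments in two variables

Write $[x^d]f$ and $[y^d]f$ for the coefficients of the monomials $x^d$ and $y^d$ in a polynomial $f(x,y)$.

**Lemma A.4.** *Let $q\ge0$ be even, let $d\in\{q+1,q+2\}$ with $d<k$, and put $\beta=2^{d-k}$ and $v=(-\beta,1)$. There is a constant $\kappa$ with the following property. For every $K\ge1$, there are finitely supported nonnegative measures $\nu^0,\nu^1$ on $[-1,1]^2$, of equal total mass $W\lesssim K^q$, such that:*

1. *$\nu^0$ is supported on $\{|x+y|\le1/K\}$;*
2. *$\nu^1(\{v\})\ge1$;*
3. *every polynomial $f$ of total degree at most $d$ satisfies*
$$\int f\,d\nu^1-\int f\,d\nu^0=\kappa\big([y^d]f-\beta[x^d]f\big).$$

*Proof.* Set $\kappa=0$ if $d=q+1$, and $\kappa=2(1-\beta)^{d-1}$ if $d=q+2$. On polynomials of degree at most $d$, define
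$$\Lambda(f)=f(v)+f(-v)-\kappa\big([y^d]f-\beta[x^d]f\big).$$
Put $u=x+y$ and expand $f=\sum_{i+j\le d}f_{ij}u^ix^j$.

We claim that $\Lambda(u^ix^j)=0$ whenever $i>q$. The polynomial $u^{q+1}$ is odd, and either $\kappa=0$ or its degree is below $d$. Hence $\Lambda(u^{q+1})=0$. The only other cases occur when $d=q+2$, and they are
$$\Lambda(u^{d-1}x)=-2\beta(1-\beta)^{d-1}+\kappa\beta=0,\qquad \Lambda(u^d)=2(1-\beta)^d-\kappa(1-\beta)=0.$$
Thus $\Lambda(f)$ is a linear combination of the $f_{ij}$ with $i\le q$, whose coefficients are bounded in terms of $k$.

Substitute $u=s/(2K)$ and $x=t/2$. The coefficient of $s^it^j$ in the resulting polynomial is $(2K)^{-i}2^{-j}f_{ij}$. By Lagrange interpolation, it is a linear combination of the values at $(s,t)\in\{0,1/d,\dots,1\}^2$, with coefficients depending only on $d$. The corresponding points $(x,y)$ lie in $[-1,1]^2$ and satisfy $|x+y|\le1/K$. Hence $\Lambda$ is integration against a signed measure $\xi=\xi^+-\xi^-$ on these points, of total variation $\lesssim K^q$.

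Let $\nu^0=\xi^+$, and let $\nu^1$ be $\xi^-$ plus unit masses at $v$ and $-v$. Properties 1–3 follow, and taking $f=1$ shows that the total masses agree. $\square$

## Appendix B. Deferred proofs

### B.1 Proof of Theorem 3.1

**Upper bound.** Let $a$ maximize $\mathbb EL_k(a)$, and call the maximum $U$. Minkowski's inequality and Lemma A.1(1, 4) give
$$(M^*)^{1/k}\le(kU)^{1/k}+4\tau.\tag{2}$$
Put $T=1+H^{1/(k+1)}$. Fix a ranking and let $Y=|D_a|+8\tau$. If $I_{ab}=1$, then $|r_a-a|+|r_b-b|\ge|a-b|$, so Lemma A.1(4) gives $|D_b|\ge|a-b|-Y$. If also $|a-b|>TY$, then $|D_b|\ge(1-1/T)|a-b|$. The terms of $L_k(a)$ with $|a-b|\le TY$ sum to at most $2(TY)^k$. Therefore
$$L_k(a)\le(2T)^k\big(D_a^k+(8\tau)^k\big)+(1-1/T)^{-k}\sum_{b\ne a}\frac{D_b^k}{|a-b|}.$$
Let $V\ge(\tau/8)^k$ be the value of the degree-$2$ lottery of Lemma A.2. Taking expectations gives $U\le Q$, where
$$Q:=(2T)^k\big(M(a)+64^kV\big)+(1-1/T)^{-k}\sum_{b\ne a}\frac{M(b)}{|a-b|}.$$
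We can write $Q=\sum_c\omega_cM(c)$ with nonnegative weights determined by pairwise data. Their sum satisfies
$$\sum_c\omega_c\le(2T)^k(1+64^k)+2H(1-1/T)^{-k}=(2+o(1))\ln m.$$
The rule selects $c$ with probability proportional to $\omega_c$, so its value is $Q/\sum_c\omega_c$. Since $Q\ge U$ and $Q\ge(16T\tau)^k$, inequality (2) gives
$$M^*\le\Big(k^{1/k}+\frac1{4T}\Big)^kQ=(k+o(1))Q.$$
The distortion is thus at most $(2k+o(1))\ln m$.

**Lower bound.** Take alternatives $-n,\dots,n$, with the base ranking in this order. Put $n_0=\lceil\ln n\rceil$. Let $w_g=\max\{g,n_0\}^{-k}$ for $1\le g\le n$, and $w_{n+1}=0$. Note that $\sum_gw_g\le2/n_0$. For each $b\ne0$, with $g=|b|$, modify the base ranking as follows.

- In $\rho^0$, with probability $\eta w_g$, move $b$ just past $0$.
- In $\rho^1$, with probability $\eta w_g$, move $b$ next to $0$ without passing it. With probability $\eta(w_g-w_{g+1})$, move $0$ just past $b$.

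Each voter makes at most one such move.

In both profiles, the pair $\{0,b\}$ is reversed with probability $\eta w_{|b|}$. For $\rho^1$ this is a telescoping sum. A pair $\{c,b\}$ on the same side of $0$, with $0<|c|<|b|$, is also reversed with probability $\eta w_{|b|}$ in both. Pairs on opposite sides are never reversed. The profiles are therefore $1$-twins.

In $\rho^0$, an alternative $c$ is displaced by $|c|$ when it is the one moved, and by at most $1$ otherwise. Hence $e^0(c)\le1+4/n_0$ for all $c$. On the other hand,
$$e^1(0)=2\sum_{g=1}^ng^k(w_g-w_{g+1})\ge2\sum_{g=n_0}^{n-1}\Big(1-\Big(\frac g{g+1}\Big)^k\Big)=(2k-o(1))\ln n.$$
Take $n=\lfloor m/\ln^2m\rfloor$ and $\eta$ small enough. By (1), Lemma A.3 applies with $R=(2k-o(1))\ln m$ and $t=\Theta(\ln^2m)$. It gives a $(1,(2k-o(1))\ln m)$-hard family.

**Deterministic rules.** If $m$ is even, fix one alternative to be ranked last. Give mass $1/2$ to an ordering of the remaining alternatives, whose number is odd, and mass $1/2$ to its reverse. Then mix in $\pi_{\rm IC}$ with weight $\varepsilon$.

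The pairwise data do not depend on the ordering, so neither does the selected alternative $a$. Unless $a$ is the fixed last alternative, choose the ordering with $a$ in the middle. In either case $M(a)=O(\varepsilon)$, while $M^*\ge1-O(\varepsilon)$. Let $\varepsilon\to0$. $\square$

### B.2 Proof of Theorem 3.2: upper bound

Put $s=k-q\ge2$ and define
$$\Psi(a)=\mathbb E\big[D_a^q\,(L_s(a)+\tau^s)\big].$$
The integrand has degree at most $q+1$ in the indicators of $a$, so $\Psi$ is computable at degree $q+2\le\ell$.

Lemma A.1(1, 4) gives $|D_a|^s\lesssim L_s(a)+\tau^s$. Lemma A.1(2, 3) gives $\mathbb E[(L_s(a)+\tau^s)^{k/s}]\lesssim H\tau^k$. Since $q$ is even, these bounds and Hölder's inequality yield
$$M(a)\lesssim\Psi(a)\lesssim M(a)^{q/k}(H\tau^k)^{s/k}.\tag{3}$$

If $q=0$, then $M^*\lesssim H\tau^k$, and the rules of Lemma A.2 have distortion $\lesssim H$. This settles $\ell\in\{2,3\}$.

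Suppose $q\ge2$, so that $\ell\ge4$. Let $a$ maximize $\Psi$. By (3), $M^*\lesssim\Psi(a)$. The rule distinguishes two cases.

- If $\Psi(a)\le H^{s/k}\tau^k$, it runs the deterministic rule of Lemma A.2. The output $c$ satisfies $M^*\lesssim H^{s/k}M(c)$.
- Otherwise, it outputs $a$. In this case $H\tau^k<H^{q/k}\Psi(a)$, so (3) gives
$$\Psi(a)\lesssim M(a)^{q/k}H^{qs/k^2}\Psi(a)^{s/k}.$$
Dividing by $\Psi(a)^{s/k}$ and raising to the power $k/q$ gives $\Psi(a)\lesssim H^{s/k}M(a)$.

In both cases the ratio is $\lesssim H^{s/k}=H^{1-q/k}$. $\square$

### B.3 Proof of Theorem 3.2: lower bound

We may assume that $m$ is large, since distortion is always at least $1$. Let $d=\ell-1$, so that $d\in\{q+1,q+2\}$ and $d<k$. Put $J=\lfloor\frac12\log_2m\rfloor$ and $K=J^{1/k}$. Take $\nu^0,\nu^1$ from Lemma A.4. Their common mass is $W\lesssim J^{q/k}$.

**Construction.** The alternatives are a central alternative $a$ and disjoint *shells* $G_1,\dots,G_{J-1}$, with $|G_j|=2^{j+1}$. Set $G_0=G_J=\varnothing$. There are fewer than $2^{J+1}\le2\sqrt m$ alternatives.

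Voters rank by decreasing utility. The utility of $a$ is $0$, and utilities in $G_j$ have absolute value in $(j,j+1)$. A shell can be in one of two states.

- *At rest*, its members have fixed distinct utilities, half of them positive.
- *Shuffled with bias* $\theta\in[-1,1]$, its members have independent utilities. Each has a uniform absolute value in $(j,j+1)$ and, independently, a positive sign with probability $(1+\theta)/2$.

The base ranking has all shells at rest. For $1\le j\le J$, let $P_j(x,y)$ be the profile in which $G_j$ is shuffled with bias $x/2$, the shell $G_{j-1}$ is independently shuffled with bias $y$, and all others are at rest. For $i\in\{0,1\}$, let $\rho^i$ consist of the measure
$$\eta\sum_{j=1}^J2^{-kj}\int P_j(x,y)\,d\nu^i(x,y),$$
together with the remaining mass on the base ranking. This remaining mass is the same for both values of $i$.

**The profiles are $d$-twins.** Fix a pattern of span at most $d$, and let $f_j(x,y)$ be its probability under $P_j(x,y)$. Define the *core* of a connected component to be $\{a\}$ if the component contains $a$. Otherwise, the core is the intersection of the component with the shell of smallest index that it meets. Call all other vertices *outer*, and let $n_j$ be the number of outer vertices in $G_j$. Cores are nonempty, so $\sum_jn_j\le d$. Equality forces every core to be a singleton.

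A comparison between an outer vertex and a core vertex of the same component is decided by the sign of the outer vertex's utility. The pattern therefore depends only on the utilities of the outer vertices and on the internal orders of the cores. Under $P_j(x,y)$, all of these are independent.

The internal order of a core is either fixed or uniformly random, so its law does not depend on $(x,y)$. The law of a shuffled outer utility is affine in the bias of its shell. Hence $f_j$ is a polynomial of degree at most $n_j$ in $x$ and at most $n_{j-1}$ in $y$. In particular, its total degree is at most $d$. By Lemma A.4(3), the probabilities of the pattern under $\rho^1$ and $\rho^0$ differ by
$$\eta\kappa\sum_{j=1}^J2^{-kj}\big([y^d]f_j-\beta[x^d]f_j\big).\tag{4}$$

If every $n_h<d$, all terms of (4) vanish. Otherwise, $n_h=d$ for exactly one $h$, and $1\le h\le J-1$. All cores are then singletons and all outer vertices lie in $G_h$, so the pattern depends only on utilities in $G_h$. Let $g(\theta)$ be its probability when $G_h$ is shuffled with bias $\theta$, and let $g_d$ be the coefficient of $\theta^d$. Then $f_h=g(x/2)$ and $f_{h+1}=g(y)$, while the other $f_j$ are constant. Since $\beta=2^{d-k}$, the sum in (4) equals
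$$g_d\big(2^{-k(h+1)}-\beta\,2^{-d}\,2^{-kh}\big)=0.$$

**All moments are small under $\rho^0$.** In the notation of (1),
$$e^i(c)=\sum_{j=1}^J2^{-kj}\int\mathbb E_{P_j(x,y)}\big[(r_c-r^0_c)^k\big]\,d\nu^i.$$
Let $c\in G_h$, or let $c=a$ and $h=0$. Under $P_j$, only the alternatives in $\{a\}\cup G_1\cup\dots\cup G_j$ can change rank. They occupy a fixed interval of at most $2^{j+2}$ positions. Thus indices $j<h$ contribute nothing, and each $j\in\{h,h+1,J\}$ contributes at most $4^kW$.

For $h+2\le j\le J-1$, the displacement $r_c-r_c^0$ equals the change $Z$ in the number of positive utilities in $G_{j-1}\cup G_j$. Its mean is
$$\mathbb EZ=2^j\cdot\frac x2+2^{j-1}y=2^{j-1}(x+y).\tag{5}$$
Up to a constant shift, $Z$ is a sum of $3\cdot2^j$ independent indicators. Integrating Hoeffding's tail bound gives $\mathbb E(Z-\mathbb EZ)^k\lesssim2^{jk/2}$. On the support of $\nu^0$, we therefore have $2^{-kj}\,\mathbb EZ^k\lesssim K^{-k}+2^{-jk/2}$. Summing over $j$ gives, for every $c$,
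$$e^0(c)\lesssim W(1+JK^{-k})\lesssim J^{q/k}.$$

**One moment is large under $\rho^1$.** At the point $v$ we have $x+y=1-\beta\ge1/2$. By (5), Lemma A.4(2) and Jensen's inequality,
$$e^1(a)\ge\sum_{j=2}^{J-1}2^{-kj}(2^{j-2})^k=(J-2)\,4^{-k}.$$

For small $\eta$, equation (1) now gives $M^*(\rho^1)\gtrsim J^{1-q/k}M^*(\rho^0)$. Lemma A.3 applies with $t\ge\lfloor\sqrt m/2\rfloor$, and yields a $(d,R)$-hard family with $R\gtrsim(\ln m)^{1-q/k}$. Its members have the same distribution of rankings on every set of $d+1=\ell$ alternatives, which proves the claim. $\square$

### B.4 Proof of Theorem 3.3

**Upper bound.** For distinct $a,b$,
$$\delta(a,b)+\delta(b,a)=\mathbb E\big[|r_a-r_b|\,\big|\,b\succ a\big]+\mathbb E\big[|r_a-r_b|\,\big|\,a\succ b\big].$$
Both terms on the right are at least $1$, and the larger is at least $\mathbb E|r_a-r_b|$. In every ranking, the average of $|r_a-r_b|$ over pairs is $(m+1)/3$; compare the discrepancy bound in [5]. The average divisiveness is the average of $|\delta|$ over ordered pairs, so it is at least
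$$\frac12\Big(1+\frac{m+1}3\Big)=\frac{m+4}6.$$
Since $\operatorname{Div}\le m-1$, the uniform lottery has distortion at most $6(m-1)/(m+4)<6$.

**Lower bound.** Let $m$ be large, and take the base ranking $1\succ\dots\succ m$. Put $s=\lceil\sqrt m\rceil$, $T=\{1,\dots,s\}$ and $B=\{s+1,\dots,m\}$. With $u_b=b/m-1/2$, define
$$\varphi(b,c)=\frac m2\big(|u_b-u_c|-u_b^2+u_c^2\big).$$
Since $|u_b+u_c|\le1$, we have $\varphi\ge0$. Also $\varphi(b,c)+\varphi(c,b)=|b-c|$. For $|u|\le1/2$, we have $\int_{-1/2}^{1/2}(|u-v|-u^2+v^2)\,dv=1/3$. Hence, uniformly in $b$,
$$\frac1{m-1}\sum_c\varphi(b,c)=\frac m6+O(1).\tag{6}$$

For $b<c$ in $B$, put $z=\min\{b+\lfloor\varphi(b,c)\rfloor,\,c-1\}$. Let $\sigma_{bc}$ place $c$ at position $z$ and $b$ at position $z+1$, with all other alternatives in base order. This ranking reverses $\{b,c\}$, and reverses only pairs contained in $[b,c]$.

For $t\in T$ and small $\varepsilon>0$, define $\pi^t$ by adding up the following masses. Sets are listed in base order.

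- Mass $\varepsilon^{c-b}$ on each $\sigma_{bc}$.
- For each $a\in T$ and $b\in B$, mass $\varepsilon^m$ on $(T\setminus\{a\},\,b,\,a,\,B\setminus\{b\})$. If $a=t$, swap $a$ and $b$ in this ranking.
- For each $a\in T$, mass $\varepsilon^m$ on $(T\setminus\{a\},\,a,\,B)$. If $a=t$, use $(T\setminus\{a\},\,B,\,a)$ instead.
- Mass $\varepsilon^{m+1}$ on $\pi_{\rm IC}$, and the remaining mass on the base ranking.

Each pair in $T\times B$ is reversed by exactly one of the rankings in the second and third items. The order of every other pair in those rankings does not depend on $t$. The profiles $\pi^t$ thus have full support and the same pairwise data.

Let $\varepsilon\to0$ with $m$ fixed. Conditional on any pair being in base order, the ranking is the base ranking with probability tending to $1$.

For $b<c$ in $B$, the rankings other than $\sigma_{bc}$ that reverse this pair have total mass $O(\varepsilon^{c-b+1})$. Conditional on $c\succ b$, the ranking is therefore $\sigma_{bc}$ with probability tending to $1$. Hence $\delta(b,c)\to z+1-b$ and $\delta(c,b)\to c-z$. These limits are within $2$ of $\varphi(b,c)$ and $\varphi(c,b)$, respectively.

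Similarly, for $a\in T$ and $b\in B$, we have $\delta(a,b)\to s+1-a$ if $a\ne t$, and $\delta(t,b)\to m-t$. Opponents in $T$ contribute at most $s$ to the divisiveness of any alternative. Together with (6), this shows that for small enough $\varepsilon$,
$$\operatorname{Div}(t)\ge m-O(s),\qquad \operatorname{Div}(c)\le m/6+O(s)\quad\text{for all }c\ne t.$$

A rule of degree $2$ returns the same lottery on all $\pi^t$, and this lottery gives some $t$ probability at most $1/s$. On that profile, its ratio is at least
$$\frac{m-O(s)}{m/s+m/6+O(s)}=6-O(m^{-1/2}).\qquad\square$$

### B.5 Proof of Theorem 4.2

**Lower bounds.** Fix the random choices of a protocol of load $\lambda$. A given transcript occurs exactly when each voter satisfies a certain pattern with at most $\lambda$ statements. Voters are independent, so the transcript has the same probability under any two $\lambda$-twins. The protocol therefore induces the same lottery on all members of a $(\lambda,R)$-hard family.

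The family is finite and each member has $M^*>0$. Letting $\gamma\to0$ shows that no factor below $R$ is achieved. Sections B.1 and B.3, with $\ell=\lambda+1$, supply the required families, because $\lfloor(\lambda+1)/2\rfloor=\lceil\lambda/2\rceil$. No load achieves a factor below $1$.

**Upper bounds.** We use Hoffman's bound [11]: for every matrix $A$ there is a constant $C$ such that, whenever $\{z\ge0:Az=p\}$ is nonempty, every $z'\ge0$ lies within distance $C\|Az'-p\|$ of this set.

Let $\ell=\min\{\lambda,k\}+1$, and fix a rule of degree $\ell$ with distortion $R$. With enough voters, chains of load at most $\lambda$ estimate all entries of degree at most $\ell$ to within $\varepsilon$, with probability at least $1-\varepsilon$. The protocol chooses a full-support profile $\hat\pi$ whose entries are within $2\varepsilon$ of the estimates, and applies the rule to the data of $\hat\pi$. If no such profile exists, it outputs an arbitrary alternative.

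Suppose the estimates are accurate. Then $(1-\varepsilon)\pi+\varepsilon\pi_{\rm IC}$ is an admissible choice, so $\hat\pi$ exists. Apply Hoffman's bound to the matrix that lists the total mass and the entries of degree at most $\ell$. It gives a profile $\pi'$ with the same data as $\hat\pi$, at distance $O(\varepsilon)$ from $\pi$. Here and below, constants depend only on $m$ and $k$.

The profile $(1-\varepsilon)\pi'+\varepsilon\hat\pi$ has these same data, has full support, and is also within $O(\varepsilon)$ of $\pi$. The rule's guarantee holds for this profile. Since $M_k$ is Lipschitz in the profile, the protocol has value at least $M^*/R-O(\varepsilon)$ under $\pi$, including the event that estimation fails. Thus load $\lambda$ achieves factor $R$. Theorems 3.1 and 3.2, and exact computation at degree $k+1$ [14, Theorem 3.6], give the stated factors. $\square$
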